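# Tanimoto Features for All Datasets at Once: Optimal Dimension and a Threshold at One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features approximate the Tanimoto kernel matrix of a dataset in spectral norm, provided the dataset is fixed before the features are drawn. We determine how many features are needed when one map must work for every dataset, including those chosen after seeing it. For binary fingerprints of length $d$ and fixed relative error $\varepsilon$, the answer is $\Theta(d\log^2 d)$ if $\varepsilon<1/3$ and $\Theta(d\log d)$ if $1/3<\varepsilon<1$. The lower bounds hold for arbitrary feature maps, and we also find the optimal dependence on the stable rank. With one more logarithmic factor, we construct a map that approximates every Tanimoto coefficient, however small, within a factor $1\pm\varepsilon$. This construction extends to count fingerprints.

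## 1 Introduction

Kernel methods in chemistry often represent a molecule by a fingerprint, which records the substructures it contains. Fingerprints are compared by the Tanimoto coefficient of two sets, or by one of its extensions to vectors:

$$
T(A,B)=\frac{|A\cap B|}{|A\cup B|},\qquad
T_{MM}(x,y)=\frac{\sum_i\min(x_i,y_i)}{\sum_i\max(x_i,y_i)},\qquad
T_{DP}(x,y)=\frac{x\cdot y}{\|x\|^2+\|y\|^2-x\cdot y}.
$$

The three agree on binary vectors.

Tripp, Bacallado, Singh and Hernández-Lobato (2023) introduced random features for these kernels. Their Theorem 4.7 shows that $\tilde O(s/\varepsilon^2)$ features approximate a $T_{DP}$ matrix of stable rank $s$ to relative spectral error $\varepsilon$, with high probability. The dataset in that theorem must be independent of the features. This assumption fails when a model built from the features selects new molecules and the same features are then reused, as can happen in Bayesian optimization.

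We ask how far the guarantee survives without independence, and obtain three answers.

1. **Optimal dimension:** on binary fingerprints, the number of features needed is $\Theta(d\log^2s)$ below error $1/3$ and $\Theta(d\log s)$ above it.
2. **Real-valued inputs:** for $T_{DP}$ on unit vectors and small fixed error, it is $\Theta(ds)$. The logarithmic dependence on $s$ therefore does not extend to signed vectors.
3. **Relative error in every entry:** $O(d\log^3d)$ features approximate all Tanimoto coefficients of binary fingerprints within a factor $1\pm\varepsilon$, for any fixed $\varepsilon$.

Section 3 presents the first two results, and shows that the hash features of Tripp et al. come within logarithmic factors of the optimum when the stable rank is unrestricted. Section 4 presents the third.

## 2 Background: stable rank and uniform feature maps

We identify binary fingerprints with nonempty subsets of $[d]=\{1,\dots,d\}$. A *dataset* is a finite list of inputs, with repetitions allowed. For a dataset of size $n$, let $K$ be its kernel matrix and let $\widehat K$ be its Gram matrix under a feature map $f$. Following Tripp et al., its *stable rank* is $\operatorname{Tr}(K)/\|K\|=n/\|K\|$, where $\|K\|$ is the spectral norm.

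**Definition 2.1.** A map $f$ into $\mathbb R^M$ is *$(s,\varepsilon)$-uniform* if
$$\|\widehat K-K\|\le\varepsilon\|K\|$$
for every dataset of stable rank at most $s$. Let $M^*(d,s,\varepsilon)$ be the least $M$ for which such a map exists on binary fingerprints.

No linearity, unbiasedness or efficiency is assumed. A lower bound on $M^*$ thus applies to every realization of every random feature scheme.

**Lemma 2.2.** Every dataset of binary fingerprints has stable rank at most $d$. If all its sets have size at least $k$, its stable rank is at most $8d/k$.

*Proof.* Order $[d]$ at random and let $h(A)$ be the first element of $A$. Then $\mathbb P(h(A)=h(B))=T(A,B)$ (Broder, 1997). If $n_i$ data points hash to $i$, then
$$n\|K\|\ge\mathbf 1^\top K\mathbf 1=\mathbb E\sum_i n_i^2\ge n^2/d.$$
When $|A|\ge k$, the expected position of $h(A)$ is at most $d/k$. So in expectation at least $n/2$ points hash into the first $2d/k$ positions. Cauchy–Schwarz and Jensen's inequality give $\mathbb E\sum_i n_i^2\ge n^2k/(8d)$. ∎

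A $(d,\varepsilon)$-uniform map therefore works for all datasets.

The *hash features* of Tripp et al. are
$$f(A)=M^{-1/2}\big(\Xi^{(1)}_{h_1(A)},\dots,\Xi^{(M)}_{h_M(A)}\big),\tag{1}$$
where the $h_j$ are independent hashes as above and the $\Xi^{(j)}_i$ are independent random signs. By Hoeffding's inequality and a union bound, $O(d/\alpha^2)$ of them have additive error at most $\alpha$ on all pairs of sets, with probability $9/10$. Taking $\alpha=\varepsilon/s$ gives $M^*=O(ds^2/\varepsilon^2)$, which is cubic in $d$ for unrestricted datasets.

## 3 Optimal dimension of uniform Tanimoto features

**Theorem 3.1.** For every $\varepsilon\in(0,1)\setminus\{1/3\}$ there is an $s_0$ such that, for $s_0\le s\le d$,
$$
M^*(d,s,\varepsilon)=
\begin{cases}
\Theta_\varepsilon(d\log^2 s),&\varepsilon<1/3,\\
\Theta_\varepsilon(d\log s),&\varepsilon>1/3.
\end{cases}
$$
The upper bounds are $O(\varepsilon^{-2}d\log^2s)$ and $O((\varepsilon-\frac13)^{-2}d\log s)$, and hold for all $2\le s\le d$. They are attained with probability at least $3/4$ by random maps that can be sampled and evaluated in polynomially many arithmetic operations.

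The proof is in Appendices B.1–B.4.

### 3.1 Where the threshold comes from

The power series of Tripp et al. reads
$$T(A,B)=\sum_{r\ge1}\left(\frac{|A\cap B|}{|A|+|B|}\right)^r.\tag{2}$$
Its first term lies between $T/2$ and $T$, so multiplying that term by $4/3$ gives relative error at most $1/3$. For sets of a given size the term is a linear kernel. It costs about $d$ features for each of the $\log s$ scales of set size that matter. A topological argument shows that this cost is unavoidable at any error below one.

To see why greater accuracy costs more, take two random partitions of $[d]$ into many large blocks of equal size. Their joint kernel matrix has extreme eigenvalues close to $3/2$ and $1/2$. If $\varepsilon<1/3$, the approximate matrix must remain positive definite, so the two partitions must have well-separated sums of features. There are $\exp(\Omega(d\log s))$ such partitions at each of $\Omega(\log s)$ scales, and the choices at different scales can be combined freely. Separating all the combinations takes $\Omega(d\log^2s)$ dimensions.

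The datasets in this last argument consist of at most $s$ fingerprints, with no repetitions.

### 3.2 Implementing the features

For $\varepsilon<1/3$, the optimal map is a Gaussian projection of the hash features (1). Omitting the projection costs at most logarithmic factors when $s=d$.

**Proposition 3.2.** Let $d\ge2$ and $\varepsilon\in(0,1)$. If $M\ge C\varepsilon^{-2}d\log^6(d/\varepsilon)$, where $C$ is an absolute constant, then the features (1) are $(d,\varepsilon)$-uniform with probability at least $3/4$.

The proof is in Appendix B.5.

### 3.3 Real-valued inputs

The upper bounds above use the nonnegativity of fingerprints. They fail for signed inputs, even when all norms are equal.

**Theorem 3.3.** There are absolute constants $\varepsilon_0,s_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $s_0\le s\le d$, the least dimension of an $(s,\varepsilon)$-uniform map for $T_{DP}$ on the unit sphere of $\mathbb R^d$ is $\Omega(ds)$ and $O(ds/\varepsilon^2)$.

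The proof is in Appendix B.6. Making Theorem 4.7 of Tripp et al. uniform on the sphere thus costs a factor of $d$, up to logarithms.

## 4 Features with relative error for every Tanimoto coefficient

A small spectral error can still hide large relative errors in small entries. The features (1) have variance $(1-T^2)/M$, so they need about $d^2$ coordinates to resolve even one coefficient of size $1/d$. Nearly linear dimension nevertheless suffices to resolve all coefficients together.

**Theorem 4.1.** Let $\varepsilon\in(0,1)$ and $N\ge1$. There is a map $f$ of dimension
$$(2/\varepsilon)^{O(1)}\,d\,\log(2N)\,\log^3(2dN)$$
such that, for all nonzero $x,y\in(\{0\}\cup[1,N])^d$,
$$|f(x)\cdot f(y)-T_{MM}(x,y)|\le\varepsilon\,T_{MM}(x,y).\tag{3}$$

Fingerprints with disjoint supports receive exactly orthogonal features, and every nonnegative combination of kernel values is preserved within a factor $1\pm\varepsilon$. Since $|\widehat K-K|\le\varepsilon K$ entrywise, the map is also $(s,\varepsilon)$-uniform for every $s$. The lower bounds of Theorem 3.1 therefore apply to it.

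**Corollary 4.2.** On binary fingerprints, the least dimension in which (3) can hold is $\Theta_\varepsilon(d\log d)$ for $1/3<\varepsilon<1$. For $\varepsilon<1/3$ it is $\Omega_\varepsilon(d\log^2d)$ and $O_\varepsilon(d\log^3d)$.

One cannot obtain this by approximating each term of (2) to relative accuracy. For independent uniform sets $A,B$ of size $\lfloor\sqrt d\rfloor$, the second term has mean square $O(d^{-2})$, while its diagonal is $1/4$. Every map into $\mathbb R^M$ satisfies
$$\mathbb E(f(A)\cdot f(B))^2=\|\mathbb E f(A)f(A)^\top\|_F^2\ge(\mathbb E\|f(A)\|^2)^2/M.$$
That term alone would need $\Omega_\varepsilon(d^2)$ features.

We instead give each element its own block of coordinates, which is zero unless the element is present. Errors then arise only from elements of $A\cap B$. Each such element estimates the size of the intersection from a small sample of other elements. Some estimates will be wrong, but in every possible intersection only a small fraction are. The next lemma makes this precise. We write $v(A)=\sum_{i\in A}v_i$ and $\varphi(z)=ze^z$.

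**Lemma 4.3.** Let $v_1,\dots,v_d>0$, $R\ge1$ and $\eta\in(0,1)$. There is a map $g$ of dimension $e^{O(R)}\eta^{-5}d\log^2(2d)$ such that, whenever $v(A),v(B)\le R$,
$$|g(A)\cdot g(B)-\varphi(v(A\cap B))|\le\eta\,\varphi(v(A\cap B)).$$

Theorem 4.1 follows by discretizing a weighted form of the identity
$$T(A,B)=\int_0^\infty e^{-t|A|}e^{-t|B|}\,\varphi(t|A\cap B|)\,\frac{dt}{t}.$$
The proofs are in Appendices B.7 and B.8.

## 5 Related work

The closest work is Tripp et al. (2023). Their spectral bound follows the stable-rank framework of Cohen, Nelson and Woodruff (2016) and concerns a fixed dataset. They also rule out exact finite-dimensional features on real inputs. Tripp (2026) gives a fast sketch for count fingerprints, with error bounds for fixed pairs. Its estimate is a nonlinear function of inner products, so it is not a feature map in our sense.

Additive guarantees over a whole domain go back to Rahimi and Recht (2007); see also Cherapanamjeri and Nelson (2022). For the Jaccard loss, Zhang (2026) uses a fixed MinHash map of dimension $O(d/\alpha^2)$ to obtain additive accuracy $\alpha$. This is the type of bound recalled in Section 2. We know of no earlier superlinear lower bound for Tanimoto features at constant error, and no earlier nearly linear construction satisfying (3).

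Several of our techniques are borrowed. The topological argument adapts the proofs of Kneser's conjecture by Lovász (1978) and Bárány (1978). Haviv (2019) used such methods for representations in which disjoint sets are exactly orthogonal. Packing arguments are standard in sparse recovery (Do Ba et al., 2010). Proposition 3.2 uses Maurey's empirical method as in Rudelson and Vershynin (2008). The quadrature in Appendix B.8 is a standard exponential sum (Beylkin and Monzón, 2005), and Tripp et al. use a related integral for their prefactor.

## 6 Discussion and conclusion

For each fixed error in $(0,1)$ other than $1/3$, we have determined the dimension of uniform Tanimoto features up to constants. Nearly linear dimension suffices for fingerprints, even for entrywise relative error, and linear dimension does not.

The results are asymptotic. We report no experiments, and the constants are too large to give guidance at common fingerprint lengths. The lower bounds concern worst-case datasets, and do not show that a particular optimization procedure will find one. Theorem 4.1 is an existence result with no claim about running time.

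Three questions remain open: the dimension at $\varepsilon=1/3$, the optimal dependence on $\varepsilon$ as it tends to zero, and whether (3) requires the third logarithm.

## Outline of appendices

Appendix A fixes notation and states the standard tools. Appendix B proves the results in the order in which they appear.

## A Notation and standard tools

The letter $C$ denotes absolute constants. For real vectors $c,c'$ indexed by the nonempty subsets of $[d]$, put
$$f(c)=\sum_Ac_Af(A),\qquad \langle c,c'\rangle_T=\sum_{A,B}c_Ac'_BT(A,B),\qquad \|c\|_T^2=\langle c,c\rangle_T.$$
Let $|c|$ be the entrywise absolute value and write $\|c\|_+=\|\,|c|\,\|_T$. Since $T\ge0$, we have $\|c\|_T\le\|c\|_+$. The *degree vector* $D(c)\in\mathbb R^d$ has entries $D(c)_i=\sum_{A\ni i}|c_A|$.

We use the following facts, along with symmetrization and the inequalities of Hoeffding, Bernstein and Dudley (see Vershynin, 2018).

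- **Matrix deviation** (Liaw et al., 2017). Let $U$ be a bounded set of vectors and $\Gamma(U)=\mathbb E\sup_{u\in U}|g\cdot u|$, with $g$ standard Gaussian. A standard Gaussian matrix $G$ with $M$ rows satisfies $\mathbb E\sup_{u\in U}\big|\|Gu\|-\sqrt M\|u\|\big|\le C\Gamma(U)$.
- **Gaussian maxima.** Any $J$ centered Gaussians of variance at most one satisfy $\mathbb E\max_jg_j^2\le C\log(2J)$.
- **Johnson–Lindenstrauss (1984).** For $\gamma\in(0,1)$, the Gram matrix of $J$ vectors of squared norm at most $a$ is within $\gamma a$, entrywise, of a Gram matrix in dimension $O(\gamma^{-2}\log(2J))$.
- **Volume bound.** A ball of radius $r$ in $\mathbb R^M$ contains at most $(1+2r/\rho)^M$ points at pairwise distance at least $\rho$.
- **Borsuk–Ulam.** If $M<m$, every continuous odd map from the unit sphere of $\mathbb R^m$ to $\mathbb R^M$ has a zero.

## B Proofs

### B.1 Two preliminary lemmas

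Define $\mathcal C_s=\{c:\|c\|_+\le1,\ \|c\|_1^2\le s\}$.

**Lemma B.1.**

(a) If $\big|\|f(c)\|^2-\|c\|_T^2\big|\le\varepsilon$ on $\mathcal C_s$, then $f$ is $(s,\varepsilon)$-uniform.

(b) Suppose $f$ is $(s,\varepsilon)$-uniform and $c$ is supported on sets of size at least $8d/s$. Then $\big|\|f(c)\|^2-\|c\|_T^2\big|\le\varepsilon\|c\|_+^2$.

*Proof.* (a) Take a dataset $A_1,\dots,A_n$ of stable rank at most $s$ and a unit vector $v$. Put $c_A=\|K\|^{-1/2}\sum_{j:A_j=A}v_j$. Then $\|c\|_+^2\le|v|^\top K|v|/\|K\|\le1$ and $\|c\|_1^2\le n/\|K\|\le s$. The claim follows from
$$v^\top(\widehat K-K)v=\|K\|\big(\|f(c)\|^2-\|c\|_T^2\big).$$

(b) For positive weights $\mu$ on the support of $c$, let $K_\mu$ have entries $\sqrt{\mu_A\mu_B}\,T(A,B)$, and define $\widehat K_\mu$ likewise. If the weights are integers, the dataset with $\mu_A$ copies of each $A$ has $\|K\|=\|K_\mu\|$ and $\|\widehat K-K\|=\|\widehat K_\mu-K_\mu\|$. Its stable rank is at most $s$ by Lemma 2.2. By scaling and continuity, $\|\widehat K_\mu-K_\mu\|\le\varepsilon\|K_\mu\|$ for all positive $\mu$.

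Choose
$$\mu_A=\frac{|c_A|}{\sum_BT(A,B)|c_B|},\qquad v_A=\frac{c_A}{\sqrt{\mu_A}}.$$
Then $K_\mu|v|=|v|$, so $\|K_\mu\|=1$ by Perron–Frobenius. Also $\|v\|^2=\|c\|_+^2$. Evaluating the quadratic form of $\widehat K_\mu-K_\mu$ at $v$ proves (b). ∎

If $c$ is supported on sets of size at most $k$, the inequality $T(A,B)\ge|A\cap B|/(2k)$ gives
$$\|D(c)\|^2\le2k\|c\|_+^2.\tag{4}$$
It follows that sets of very different sizes interact weakly.

**Lemma B.2.** Let $\delta>0$ and $\Lambda\ge(1+4/\delta)^2$. Suppose $c_\ell$ is supported on sets of size $k_\ell$, where $k_{\ell+1}\ge\Lambda k_\ell$. Then
$$\sum_{\ell\ne\ell'}\langle|c_\ell|,|c_{\ell'}|\rangle_T\le\delta\sum_\ell\|c_\ell\|_+^2.$$

*Proof.* For $\ell<\ell'$, the bound $|A\cup B|\ge k_{\ell'}$ and (4) give
$$\langle|c_\ell|,|c_{\ell'}|\rangle_T\le\frac{D(c_\ell)\cdot D(c_{\ell'})}{k_{\ell'}}\le\Lambda^{-(\ell'-\ell)/2}\big(\|c_\ell\|_+^2+\|c_{\ell'}\|_+^2\big).$$
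In the sum over ordered pairs, each $\|c_\ell\|_+^2$ has coefficient at most $4/(\sqrt\Lambda-1)\le\delta$. ∎

### B.2 Upper bounds in Theorem 3.1

**Compression.** Suppose a map $\psi$ has $\|\psi(A)\|\le1$ for all $A$, and $\big|\|\psi(c)\|^2-\|c\|_T^2\big|\le\varepsilon_1<\varepsilon$ on $\mathcal C_s$. The set $U=\psi(\mathcal C_s)$ lies in a ball of radius $\sqrt2$. By matrix deviation, Markov's inequality and Lemma B.1(a), the map $f=M^{-1/2}G\psi$ is $(s,\varepsilon)$-uniform with probability $9/10$ once
$$M\ge C\,\Gamma(U)^2/(\varepsilon-\varepsilon_1)^2.\tag{5}$$

To bound $\Gamma(U)$, put $L=\lceil\log_2s\rceil$ and $k_\ell=2^\ell d/s$. Split $c\in\mathcal C_s$ as $c_0+\dots+c_L$. Here $c_0$ is supported on sizes at most $d/s$, and $c_\ell$ on sizes in $(k_\ell/2,k_\ell]$. Since $T\ge0$, we have $\sum_\ell\|c_\ell\|_+^2\le1$.

For $1\le k\le2d$ there are at most $(2ed/k)^k$ sets of size at most $k$. As $\|c_0\|_1\le\sqrt s$, the bound on Gaussian maxima gives
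$$\mathbb E\sup_c|g\cdot\psi(c_0)|\le C\sqrt{d\log s}.$$
Suppose that for $\ell\ge1$ we have $|g\cdot\psi(c_\ell)|\le Z_\ell\|c_\ell\|_+$, with $Z_\ell$ not depending on $c$. Then Cauchy–Schwarz gives
$$\Gamma(U)^2\le Cd\log s+2\sum_{\ell=1}^L\mathbb EZ_\ell^2.\tag{6}$$

**Any error.** Let $\psi$ consist of $O(ds^2/\varepsilon^2)$ hash features (1). With probability $9/10$ its entrywise error is at most $\varepsilon/(2s)$, so we may take $\varepsilon_1=\varepsilon/2$. By (4),
$$\|c_\ell\|_1\le\frac2{k_\ell}\|D(c_\ell)\|_1\le\sqrt{8d/k_\ell}\;\|c_\ell\|_+.\tag{7}$$
Take $Z_\ell=\sqrt{8d/k_\ell}\,\max_{|A|\le k_\ell}|g\cdot\psi(A)|$. Then $\mathbb EZ_\ell^2\le Cd\log s$, and (5) and (6) give $M=O(\varepsilon^{-2}d\log^2s)$.

**Error above one third.** Choose unit vectors $\phi(1),\dots,\phi(d)\in\mathbb R^d$ with $\phi(a)\cdot\phi(b)=2\sqrt{ab}/(a+b)$. They exist because these are the inner products of the functions $\sqrt{2a}\,e^{-at}$ in $L^2(0,\infty)$. Put
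$$\psi(A)=\sqrt{\frac2{3|A|}}\;\mathbf 1_A\otimes\phi(|A|).$$
Then
$$\psi(A)\cdot\psi(B)=\frac43\,\frac{|A\cap B|}{|A|+|B|}\in\Big[\tfrac23T(A,B),\tfrac43T(A,B)\Big],$$
so we may take $\varepsilon_1=1/3$.

Write $g=(g_1,\dots,g_d)$ in blocks. For fixed $\ell$, let $g_i^*$ be the maximum of $|g_i\cdot\phi(a)|$ over sizes $a\in(k_\ell/2,k_\ell]$. We have
$$\|\phi(a+1)-\phi(a)\|^2=\frac{2(\sqrt{a+1}-\sqrt a)^2}{2a+1}\le\frac1{4a^2}.$$
The range contains at most $k_\ell/2$ increments, each of norm at most $1/k_\ell$. The triangle inequality in $L^2$ therefore gives $\mathbb E(g_i^*)^2\le9/4$. By (4),
$$|g\cdot\psi(c_\ell)|\le\sqrt{\frac4{3k_\ell}}\;D(c_\ell)\cdot g^*\le\sqrt{8/3}\;\|g^*\|\,\|c_\ell\|_+.$$
Thus $\mathbb EZ_\ell^2\le6d$, and $M=O((\varepsilon-\frac13)^{-2}d\log s)$ suffices. ∎

### B.3 Lower bound for every $\varepsilon<1$

Let $f$ be $(s,\varepsilon)$-uniform. Choose $\delta>0$ with $1-\delta>\varepsilon(1+\delta)$, and an integer $\Lambda$ as in Lemma B.2. Take all sizes $k_\ell=\lceil8d/s\rceil\Lambda^{\ell-1}$ that are at most $d/4$. For large $s$, their number $L$ is $\Omega_\varepsilon(\log s)$.

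Let $V\subset\mathbb R^d$ consist of the values at $1,\dots,d$ of polynomials of degree less than $d/2$. Then $\dim V\ge d/2$. A nonzero $z\in V$ has more than $d/2$ nonzero entries, and hence more than $d/4$ entries of the same sign.

With $z^\pm_i=\max(\pm z_i,0)$, define a vector supported on sets of size $k_\ell$ by
$$c_\ell(z)_A=\prod_{i\in A}z_i^+-\prod_{i\in A}z_i^-.$$
The map $c_\ell$ is continuous and odd on $V$, and vanishes only at zero. Sets whose coefficients have opposite signs are disjoint. Therefore $\|c_\ell(z)\|_T=\|c_\ell(z)\|_+$.

Suppose $M<L\dim V$. By Borsuk–Ulam there is a nonzero $(z^{(1)},\dots,z^{(L)})\in V^L$ such that $c=\sum_\ell c_\ell(z^{(\ell)})$ satisfies $f(c)=0$. Put $\Sigma=\sum_\ell\|c_\ell(z^{(\ell)})\|_+^2>0$. Lemmas B.2 and B.1(b) give
$$(1-\delta)\Sigma\le\|c\|_T^2\le\varepsilon\|c\|_+^2\le\varepsilon(1+\delta)\Sigma,$$
a contradiction. Hence $M\ge Ld/2=\Omega_\varepsilon(d\log s)$. ∎

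### B.4 Lower bound for $\varepsilon<1/3$

Let $f$ be $(s,\varepsilon)$-uniform. By decreasing $d$ and $s$ by factors of at most two, we may assume that $d$ is a power of two.

**Parameters.** For $\delta\in(0,1/2)$, put
$$\beta=\frac1{2-\delta}+2\delta,\qquad\lambda=1-\beta-\varepsilon(1+\beta).$$
As $\delta\to0$, we have $\lambda\to(1-3\varepsilon)/2>0$. Fix $\delta$ so small that $\lambda>16\delta$, and put $\rho=\sqrt\lambda-4\sqrt\delta>0$.

Let $\Lambda$ be a power of two as in Lemma B.2. Choose powers of two $k_1,\dots,k_L$ in $[8d/(\delta s),\,d/\sqrt s]$ with successive ratios $\Lambda$. For large $s$ we can have $L=\Omega_\varepsilon(\log s)$. With $n_\ell=d/k_\ell$,
$$n_\ell\ge\sqrt s,\qquad\delta k_\ell\ge2,\qquad2\sum_\ell n_\ell\le s.$$

A *configuration* is a tuple $P=(P_1,\dots,P_L)$, where $P_\ell$ partitions $[d]$ into $n_\ell$ blocks of size $k_\ell$. Given another configuration $Q$, call $A\in P_\ell$ *shared* if $|A\cap B|\ge\delta k_\ell$ for some $B\in Q_\ell$. Shared blocks of $Q$ are defined in the same way. Put
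$$\omega(P,Q)=\sum_\ell\frac{\#\{\text{shared blocks of }P_\ell\}}{n_\ell}.$$

**Step 1: many configurations share few blocks.** Fix $Q$. Generate the $P_\ell$ independently, each by cutting a uniform permutation of $[d]$ into consecutive blocks. Consider one scale, drop its index, and let $t=\lceil\delta k\rceil\ge2$.

If at least $r$ blocks are shared, then there are $r$ blocks, each with $t$ positions whose elements all fall in one block of $Q$. There are at most $2^d$ choices for this set of $rt$ positions, and at most $n^r$ choices for the blocks of $Q$. Each choice is realized with probability at most
$$\frac{k^{rt}}{d(d-1)\cdots(d-rt+1)}\le(e/n)^{rt},$$
because the denominator is at least $(d!)^{rt/d}\ge(d/e)^{rt}$. Since $rt\le d$ and $t-1\ge\delta k/2$,
$$\mathbb P(\text{at least $r$ blocks are shared})\le(2e)^dn^{-r(t-1)}\le(2e)^d\,s^{-\delta dr/(4n)}.$$

Multiply over the scales, and sum over the at most $2^{dL}$ possible vectors of counts. For $s\ge(4e)^{8/\delta^2}$ this gives
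$$\mathbb P\big(\omega(P,Q)>\delta L\big)\le(4e)^{dL}s^{-\delta^2dL/4}\le s^{-\delta^2dL/8}.$$
Sample $J=\lfloor s^{\delta^2dL/16}\rfloor$ independent configurations. By a union bound, with positive probability every ordered pair of them has $\omega\le\delta L$. Fix such a family.

**Step 2: their feature sums are bounded.** Let $c(P)$ give coefficient $n_\ell^{-1/2}$ to each block of $P_\ell$, so that $\|c(P)\|_2^2=L$. Every dataset used below has at most $s$ points, and hence stable rank at most $s$.

The kernel matrix of the blocks of $P$ is the identity within each scale. By Lemma B.2 its norm is at most $1+\delta$, so $\|\widehat K\|\le4$. Let $r_P$ be the restriction of $c(P)$ to the blocks shared with another member $Q$ of the family. Since $\|r_P\|_2^2=\omega(P,Q)$,
$$\|f(c(P))\|\le2\sqrt L,\qquad\|f(r_P)\|\le2\sqrt{\delta L}.\tag{8}$$

**Step 3: their feature sums are separated.** Let $K$ be the kernel matrix of the unshared blocks of $P$ and $Q$. These blocks are distinct. For an unshared $A\in P_\ell$,
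$$\sum_{B\in Q_\ell}T(A,B)\le\sum_{B\in Q_\ell}\frac{|A\cap B|}{(2-\delta)k_\ell}=\frac1{2-\delta}.$$
The same holds with $P$ and $Q$ exchanged. So the submatrix of $K$ at each scale is within $1/(2-\delta)$ of the identity in spectral norm, and has norm at most two. By Lemma B.2, the entries between different scales form a matrix of norm at most $2\delta$. Hence $\|K-I\|\le\beta$, and
$$\lambda_{\min}(\widehat K)\ge1-\beta-\varepsilon(1+\beta)=\lambda.$$

The vector $c=c(P)-r_P-c(Q)+r_Q$ is supported on this dataset, and $\|c\|_2^2\ge2(1-\delta)L\ge L$. Together with (8), this gives
$$\|f(c(P))-f(c(Q))\|\ge\sqrt{\lambda L}-4\sqrt{\delta L}=\rho\sqrt L.$$

The volume bound now yields $J\le(1+4/\rho)^M$. Therefore $M=\Omega_\varepsilon(dL\log s)=\Omega_\varepsilon(d\log^2s)$, which completes the proof of Theorem 3.1. ∎

### B.5 Proof of Proposition 3.2

Take $s=d$ in Appendix B.2, so that $c_0$ is supported on singletons. By (7) and Cauchy–Schwarz, every $c\in\mathcal C_d$ satisfies
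$$\sum_A|c_A|\sqrt{|A|}\le\tau:=\sqrt d+\sqrt{8d\lceil\log_2d\rceil}.$$
Write $F_j(c)=\sum_Ac_A\Xi^{(j)}_{h_j(A)}$ and $\|c\|_*=\max_j|F_j(c)|\le\tau$.

**Covering numbers.** Fix the features, $c\in\mathcal C_d$ and $\eta>0$. Set to zero the coefficients of sets with $|A|>\tau^2/\eta^2$. This changes each $F_j$ by at most $\eta$. Round every other coefficient, independently and without bias, to an adjacent multiple of $a_A=\sqrt{|A|}\,\eta^2/\tau\le\eta$. Call the result $\hat c$.

The total variance of the rounding is at most $\sum_Aa_A|c_A|\le\eta^2$. By Bernstein's inequality and a union bound, $\|c-\hat c\|_*\le C\eta\log M$ with probability at least $2/3$. By Markov's inequality,
$$\sum_A|A|\,|\hat c_A|/a_A\le3\tau^2/\eta^2$$
with probability at least $2/3$. Some outcome satisfies both bounds.

Such a $\hat c$ is specified by a list of signed sets of total size at most $3\tau^2/\eta^2$. Record each element together with a sign and an end-of-set flag. This shows that there are at most $(4d+1)^{3\tau^2/\eta^2}$ lists. After rescaling $\eta$, the covering numbers of $\mathcal C_d$ in $\|\cdot\|_*$ satisfy
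$$\sqrt{\log\mathcal N(\eta)}\le C\eta^{-1}\tau\sqrt{\log d}\,\log M.$$

**Chaining.** Let $\Delta=\mathbb E\sup_c\big|\|f(c)\|^2-\|c\|_T^2\big|$ and $r=\sup_c\|f(c)\|$, with both suprema over $\mathcal C_d$. Then $\mathbb Er\le\sqrt{1+\Delta}$. The features are unbiased, so symmetrization gives
$$\Delta\le\frac2M\,\mathbb E\sup_c\Big|\sum_j\sigma_jF_j(c)^2\Big|$$
for independent signs $\sigma_j$.

The vector $(F_j(c)^2-F_j(c')^2)_j$ has Euclidean norm at most $2r\sqrt M\|c-c'\|_*$, and $\ell_1$ norm at most $2rM\|c-c'\|_*$. Dudley's chaining bound, stopped at scale $\alpha$, therefore gives
$$\Delta\le\theta\sqrt{1+\Delta},\qquad\theta=C\Big(\alpha+\tau\sqrt{\frac{\log d}M}\,\log M\,\log\frac\tau\alpha\Big).$$
Take $\alpha$ to be a small constant multiple of $\varepsilon$. The assumed bound on $M$ makes $\theta\le\varepsilon/8$, so $\Delta\le2\theta\le\varepsilon/4$. Markov's inequality and Lemma B.1(a) finish the proof. ∎

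### B.6 Proof of Theorem 3.3

On the unit sphere,
$$T_{DP}(x,y)=\frac{x\cdot y}{2-x\cdot y}=\sum_{r\ge1}2^{-r}(x\cdot y)^r.\tag{9}$$

**Upper bound.** An exact Hilbert space feature map $\psi$ has unit norm and satisfies $\|\psi(x)-\psi(y)\|^2\le2\|x-y\|^2$. By Dudley's inequality, the Gaussian process with covariance $T_{DP}$ has a continuous version whose expected maximum absolute value is $O(\sqrt d)$.

Let $U$ consist of the finite combinations $\psi(c)$ with $\|\psi(c)\|\le1$ and $\|c\|_1^2\le s$. Then $\Gamma(U)=O(\sqrt{ds})$. Matrix deviation does not depend on the ambient dimension, so it applies to $U$ by finite approximation. Hence $O(ds/\varepsilon^2)$ independent copies of the process, normalized, preserve squared norms on $U$ within $\varepsilon$ with positive probability. The substitution used in Lemma B.1(a) then gives uniformity.

**Lower bound.** Put $n=\lfloor s/2\rfloor$, and let $X=(x_1,\dots,x_n)$ consist of independent uniform points of $\{\pm d^{-1/2}\}^d$. With probability at least $1/2$, its Euclidean Gram matrix has norm at most an absolute constant $b\ge1$ (Vershynin, 2018, Theorem 4.4.5). Call such a list *regular*.

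Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm. By (9), a regular list therefore has $\|K\|\le b$, and the concatenation of two has $\|K\|\le2b$.

Let $\delta=1/(4b)$ and fix a list $Y$. By Hoeffding's inequality, the probability that more than $\delta n$ indices $i$ have $\max_j|x_i\cdot y_j|>\delta$ is at most
$$2^n\big(2ne^{-\delta^2d/2}\big)^{\delta n}=e^{-\Omega(nd)}$$
for large $d$. Conditioning on regularity at most doubles this probability. So there are $e^{\Omega(nd)}$ regular lists such that the event occurs for no ordered pair of them.

For any such pair, $\sum_j(x_i\cdot y_j)^2\le b$ for each $i$. Hence
$$\sum_{i,j}(x_i\cdot y_j)^4\le(\delta^2+\delta)bn\le n/2.$$
Let $v$ equal $1$ on $X$ and $-1$ on $Y$. Every term of (9) is positive semidefinite, and the term $r=4$ gives $v^\top Kv\ge(2n-n)/16$.

The concatenated dataset has at most $s$ points. If $f$ is $(s,\varepsilon)$-uniform with $\varepsilon\le1/(128b)$, then
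$$\Big\|\sum_if(x_i)-\sum_jf(y_j)\Big\|^2\ge\frac n{16}-4\varepsilon bn\ge\frac n{32},\qquad\Big\|\sum_if(x_i)\Big\|^2\le2bn.$$
The volume bound gives $M=\Omega(nd)$. ∎

### B.7 Proof of Lemma 4.3

Discard elements of weight greater than $R$, and order the rest so that $v_1\ge v_2\ge\cdots$. All sets below have weight at most $R$. Put
$$\beta=\varphi''(3R),\qquad\gamma=\frac\eta{7R\beta},\qquad\chi_i(z)=\varphi(z+v_i)-\varphi(z)-\varphi(v_i).$$
Each $\chi_i$ is a power series with nonnegative coefficients and $\chi_i(0)=0$. On $[0,2R]$ it is $\beta v_i$-Lipschitz. With $z_i(S)=\sum_{j\in S,\,j<i}v_j$, telescoping gives
$$\varphi(v(S))=\sum_{i\in S}\big[\varphi(v_i)+\chi_i(z_i(S))\big].\tag{10}$$

**Step 1: one family of samples works for every set.** Let $\lambda=4R\gamma^{-3}\log(16d)$. For $j<i$, draw independent variables $Y_{ij}\sim\operatorname{Poisson}(\lambda v_j)$, and set
$$\hat z_i(S)=\lambda^{-1}\sum_{j\in S,\,j<i}Y_{ij}.$$
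Call $i\in S$ *bad for $S$* if $|\hat z_i(S)-z_i(S)|>\gamma$. For fixed $S$, these events are independent. By Bernstein's inequality for Poisson variables, each has probability at most $p=2e^{-\gamma^2\lambda/(4R)}$, and $p^\gamma\le1/(8d)$.

The probability that more than $\gamma|S|$ elements are bad for $S$ is thus at most $2^{|S|}p^{\gamma|S|}\le(4d)^{-|S|}$. The sum of this bound over nonempty $S$ is at most $1/3$. Fix samples for which every $S$ has at most $\gamma|S|$ bad elements.

Whether $i$ is bad for $S$ depends only on $S\cap[i]$. So the same fractional bound holds on every initial segment of $S$. Since the weights are nonincreasing, summation by parts gives
$$v(\{i:i\text{ is bad for }S\})\le\gamma\,v(S).\tag{11}$$

**Step 2: the features.** Call $i\in A$ *overloaded in $A$* if $\hat z_i(A)>2R$. Such an element is bad for $A$, so by (11) the overloaded elements have total weight at most $\gamma R$.

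The kernel $(A,B)\mapsto\chi_i(\hat z_i(A\cap B))$ is positive semidefinite, being a power series with nonnegative coefficients in a linear kernel. It depends on $A$ only through $A\cap\{j<i:Y_{ij}>0\}$. If $\hat z_i(A)\le2R$, this set has at most $2R\lambda$ elements. On such sets $A$, the kernel is therefore the Gram matrix of at most $(d+1)^{2R\lambda}$ distinct vectors, each of squared norm at most $2R\beta v_i$.

By Johnson–Lindenstrauss, there are vectors $u_i(A)$ of dimension $O(\gamma^{-2}R\lambda\log(2d))$ that reproduce this kernel within $2R\beta\gamma v_i$. Define the $i$th block of $g(A)$ by
$$
g(A)_i=\begin{cases}
0,&i\notin A,\\
\big(\sqrt{\varphi(v_i)},\,0\big),&i\text{ overloaded in }A,\\
\big(\sqrt{\varphi(v_i)},\,u_i(A)\big),&\text{otherwise.}
\end{cases}
$$
The total dimension is $O(R^2\gamma^{-5}d\log^2(2d))=e^{O(R)}\eta^{-5}d\log^2(2d)$.

**Step 3: the error.** Put $S=A\cap B$. Only blocks $i\in S$ contribute to $g(A)\cdot g(B)$, and we compare each with its term in (10).

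If $i$ is overloaded in $A$ or $B$, the error is $\chi_i(z_i(S))\le\beta v_iv(S)$. These elements have total weight at most $2\gamma R$, so together they contribute at most $2R\beta\gamma\,v(S)$.

For every other $i\in S$, both $z_i(S)$ and $\hat z_i(S)$ lie in $[0,2R]$. The error is at most
$$2R\beta\gamma v_i+\beta v_i|\hat z_i(S)-z_i(S)|.$$
The difference in the second term is at most $\gamma$ unless $i$ is bad for $S$, and is at most $2R$ in any case. By (11), these elements contribute at most $(4R+1)\beta\gamma\,v(S)$.

The total error is at most $7R\beta\gamma\,v(S)=\eta\,v(S)\le\eta\,\varphi(v(S))$. ∎

### B.8 Proof of Theorem 4.1 and Corollary 4.2

**Quadrature.** Let $0<\eta\le1/5$, $R=\log(1/\eta)$ and $u>0$. Suppose $\mathcal T\subseteq\{e^{\eta j}:j\in\mathbb Z\}$ contains every grid point $t$ with $\eta\le tu\le R$. Then
$$1-3\eta\le\eta\sum_{t\in\mathcal T}tu\,e^{-tu}\le1+\eta.\tag{12}$$
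Indeed, a Riemann sum of mesh $\eta$ differs from the integral by at most $\eta$ times the total variation. The function $r\mapsto e^r\exp(-e^r)$ and its truncation to $[\log\eta,\log R]$ both have total variation at most $2/e$. Their integrals are $1$ and $e^{-\eta}-e^{-R}\ge1-2\eta$.

**Reduction to weighted sets.** Take $\eta=\varepsilon/5$. Round each nonzero coordinate down to a power of $1+\eta$. This changes $T_{MM}$ by a factor between $(1+\eta)^{-1}$ and $1+\eta$.

Introduce elements $(i,j)$ for $i\in[d]$ and integers $0\le j\le\log_{1+\eta}N$. Give $(i,0)$ weight $1$, and for $j\ge1$ give $(i,j)$ weight $(1+\eta)^j-(1+\eta)^{j-1}$. Denote these weights by $w$. Represent $x$ by $A=\{(i,j):x_i\ge(1+\eta)^j\}$, and represent $y$ by $B$ in the same way.

The coefficient of the rounded vectors is $w(A\cap B)/w(A\cup B)$. There are $O(\eta^{-1}d\log(2N))$ elements, and $u=w(A\cup B)$ lies in $[1,dN]$.

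**Assembly.** For each grid point $t\in[\eta/(dN),R]$, let $g_t$ be the map of Lemma 4.3 for the weights $tw$. Extend it by zero to sets with $tw(A)>R$, and define
$$f(x)=\bigoplus_t\sqrt\eta\,e^{-tw(A)}g_t(A).$$
Let $\mathcal T$ be the set of these grid points at which $tw(A),tw(B)\le R$. It contains every grid point with $\eta\le tu\le R$. By Lemma 4.3, $f(x)\cdot f(y)$ is within a factor $1\pm\eta$ of
$$\eta\sum_{t\in\mathcal T}e^{-tw(A)-tw(B)}\varphi\big(tw(A\cap B)\big)=\frac{w(A\cap B)}u\cdot\eta\sum_{t\in\mathcal T}tu\,e^{-tu}.$$
Combining this with (12) and the rounding error shows that $f(x)\cdot f(y)$ is within a factor $1\pm5\eta$ of $T_{MM}(x,y)$. There are $O(\eta^{-1}\log(dN/\eta))$ grid points, and $e^{O(R)}=\eta^{-O(1)}$. This gives the dimension stated in Theorem 4.1.

**The corollary.** The lower bounds follow from Theorem 3.1 with $s=d$. The bound $O_\varepsilon(d\log^3d)$ is Theorem 4.1 with $N=1$.

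For $\varepsilon>1/3$, use the grid points $t\in[\eta/(2d),R]$ and the map
$$f(A)=\bigoplus_t\sqrt{4\eta t/3}\;e^{-t|A|}\,\mathbf 1_A.$$
By (12) with $u=|A|+|B|$, its inner products lie between $\frac23(1-3\eta)T(A,B)$ and $\frac43(1+\eta)T(A,B)$. Taking $\eta=(\varepsilon-\frac13)/4$ gives (3) in dimension $O_\varepsilon(d\log d)$. ∎
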